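\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Es}{E_{\mathrm{sep}}}
\newcommand{\Ec}{E_{\mathrm{com}}}
\newcommand{\Fb}{F_{\mathrm{bin}}}

\begin{document}

\title{On the Reliability Function of Additive Multiple-Access Channels with Feedback when the Users Stop Separately}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much reliability is lost by making the users of a multiple-access channel (MAC) with noiseless feedback stop together. We consider additive MACs over a finite abelian group, with noise of full support. Each user sends the same number of packets, holds one packet at a time, and has its own stopping times. For two users we give single-letter lower and upper bounds on the reliability function. They agree at all rates whenever the two constants of Heidari, Anastasopoulos and Pradhan for a common stopping time agree, and they then exceed the common-stopping exponent if both rates are positive. For the two-user binary additive MAC, where those constants differ, a further argument determines the reliability function at all rates. For any number of users, we find the exact reliability at sum capacity. It is positive as soon as two users have positive rates, whereas with a common stopping time it is zero.
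\end{abstract}

\section{Introduction}

With noiseless feedback and variable-length codes, the reliability function of a discrete memoryless channel is known at every rate. Burnashev \cite{Burnashev} showed that it equals $C_1(1-R/C)$, where $C$ is the capacity and $C_1$ is the largest relative entropy between two rows of the channel. The scheme of Yamamoto and Itoh \cite{YI} explains the formula: a fraction $R/C$ of the time carries data, and the remainder confirms the receiver's estimate. The converse of Berlin et al.\ \cite{Berlin} has the same two phases.

Heidari, Anastasopoulos and Pradhan \cite{HAP18} studied the two-user MAC, with both messages decoded at one stopping time. For an additive MAC of sum capacity $C$, their bounds on the reliability function read
\begin{equation}\label{eq:common}
D_l\Big(1-\frac{R_1+R_2}{C}\Big)\le \Ec(R_1,R_2)\le D_u\Big(1-\frac{R_1+R_2}{C}\Big).
\end{equation}
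For symmetric $m$-ary noise the constants agree when $m\ge3$. For $m=2$ one has $D_l=\frac23D_u$. A later paper \cite{HAP23} adds a hybrid phase, in which the user that finishes first confirms while the other still sends data. Under a common stopping time, the user that finishes last has no such opportunity.

In this paper, each user starts its next packet as soon as its own previous packet has been decided. Each user can then confirm while the other sends data. This freedom is of no value to a single user (Remark \ref{rem:coop}), but for several users it changes the shape of the reliability function. For additive noise of full support we prove the following, where $J$ is the single-letter function in \eqref{eq:J}.
\begin{itemize}
\item For two users and $D_l=D_u$, the reliability function is
\[
\max\Big\{D_u\gamma_0+\min_{i=1,2}\gamma_iJ(R_i/\gamma_i)\Big\},
\]
with the maximum over time fractions $\gamma_0+\gamma_1+\gamma_2=1$ such that $\gamma_i\ge R_i/C$. Without the condition $D_l=D_u$, the formula still holds near each point with $R_1+R_2=C$ and $R_1,R_2>0$.
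\item For the two-user binary channel, the reliability function is obtained by adding the constraint $4E+2(R_1+R_2)\le D_u(2+\gamma_0)$ on the exponent $E$.
\item For any number of users and $\sum_iR_i=C$, the reliability is $(1-\max_iR_i/C)J(C)$, and $J(C)>0$.
\end{itemize}

Several earlier works are close. Csisz\'ar, Farkas and K\'oi \cite{CFK} discovered that shifting the users' codewords can improve the error exponent of a MAC without feedback. Their bounds for shifted codes are achievability results. Musy \cite{Musy} studied achievable rates with a separate decoding time for each user. Signaling an error by interrupting later data is due to Kudryashov \cite{Kudryashov}. The constant $J(C)$ is the red-alert exponent of Borade, Nakibo\u{g}lu and Zheng \cite{BNZ}. The function $J$, and its role as the price of confirming while data flow, come from the work of Nakibo\u{g}lu et al.\ \cite{NGZC} on unequal error protection. In these last three works a single transmitter knows all the data and can interrupt it. Here the user that detects an error does not control the data being sent, and two error signals can cancel. Our converses also have to cover every adaptive order of the users' decisions.

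Section \ref{sec:def} defines the problem. Sections \ref{sec:lower} and \ref{sec:upper} give the lower and upper bounds. Section \ref{sec:shape} derives the exact results from them, and Section \ref{sec:concl} concludes.

\section{Problem Formulation and Definitions}\label{sec:def}

Let $\X$ be a finite abelian group. The $\ell$-user additive MAC is
\[
Y_t=X_t+\xi_t,\qquad X_t=X_{1,t}+\dots+X_{\ell,t},
\]
where the noise $\xi_t$ is i.i.d.\ with law $Q_0$. Throughout, $Q_0$ is not uniform and $\zeta\triangleq\min_yQ_0(y)>0$. Logarithms are to base 2. The sum capacity is $C=\log|\X|-H(Q_0)$, and $\F_t$ is the $\sigma$-algebra generated by $Y^t$.

\begin{definition}\label{def:code}
A code with separate stopping times consists of the following.
\begin{itemize}
\item Independent packets $W_{i,k}$, $1\le i\le\ell$, $1\le k\le K$, with $W_{i,k}$ uniform on $\{1,\dots,M_i\}$ and $M_i\ge2$.
\item For each user $i$, integrable $\F_t$-stopping times $0=T_{i,0}\le T_{i,1}\le\dots\le T_{i,K}$.
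\item Encoders $X_{i,t}=e_{i,t}(W_{i,k},Y^{t-1})$ for $T_{i,k-1}<t\le T_{i,k}$. After $T_{i,K}$, the input of user $i$ is a function of $Y^{t-1}$.
\item Decisions $\hat W_{i,k}$ that are $\F_{T_{i,k}}$-measurable.
\end{itemize}
With $T=\max_iT_{i,K}$, its length per packet and its error probability are
\[
N=\frac{\EE[T]}{K},\qquad P_e=\frac1{\ell K}\sum_{i,k}P(\hat W_{i,k}\ne W_{i,k}).
\]
\end{definition}

We say that $W_{i,k}$ is \emph{released} at time $T_{i,k-1}$. For each user, the average time from release to decision is at most $N$. Since $\zeta>0$, every packet value keeps a positive posterior probability, and $P_e>0$. The codes of \cite{HAP18} are the case $\ell=2$, $K=1$, $T_{1,1}=T_{2,1}$.

\begin{definition}\label{def:rel}
For rates $R_i\ge0$ with $\sum_iR_i\le C$, the reliability $\Es(R_1,\dots,R_\ell)$ is the supremum of all $E$ for which some sequence of codes satisfies $N\to\infty$, $P_e\to0$, and
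\[
\liminf\frac{\log M_i}{N}\ge R_i\ \text{ for all } i,\qquad \liminf\frac{-\log P_e}{N}\ge E.
\]
The number of packets $K$ may vary along the sequence.
\end{definition}

By a diagonal argument, the set of achievable $(R_1,\dots,R_\ell,E)$ is closed.

\subsection{Notational Conventions}

Let $Q_x$ be the law of $x+\xi_t$. For a law $P$ on $\X$, let $PQ$ be the output law and $I(P)$ the mutual information. Put $d(z)=D(Q_0\|Q_z)$, so that $D(Q_x\|Q_z)=d(z-x)$, and let $\bar d$ be the average of $d$ over $\X$. The constants of \cite{HAP18} become
\[
D_u=\max_zd(z),\qquad D_l=\max_{P_{Z_1Z_2}}\min\big\{\EE d(Z_1),\ \EE d(Z_2),\ \EE d(Z_1+Z_2)\big\}.
\]
For $0\le r\le C$ define
\begin{equation}\label{eq:J}
J(r)=\max_{P:\,I(P)\ge r}\ \sum_xP(x)d(z-x)-r .
\end{equation}
Translating $P$ shows that this does not depend on $z$. We read $\gamma J(R/\gamma)$ as $0$ when $\gamma=R=0$.

\begin{lem}\label{lem:J}
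The function $J$ is concave, continuous and decreasing. It satisfies $J(0)=D_u$ and $J(C)=\bar d-C=D(\mathsf U\|Q_0)>0$, where $\mathsf U$ is the uniform law. For all laws $P,P'$,
\begin{equation}\label{eq:Jbound}
D(PQ\|P'Q)\le J(I(P)).
\end{equation}
The map $(\gamma,R)\mapsto\gamma J(R/\gamma)$ is continuous and superadditive on $\{0\le R\le C\gamma\}$.
\end{lem}

\begin{IEEEproof}
The objective in \eqref{eq:J} is linear and $I$ is concave, so $J$ is concave. It is decreasing because the constraint tightens with $r$. It is upper semicontinuous by compactness, and hence continuous. A point mass gives $J(0)=D_u$. Next,
\begin{equation}\label{eq:identity}
\sum_xP(x)d(z-x)=I(P)+D(PQ\|Q_z).
\end{equation}
This gives $J(C)$, since $I(P)=C$ exactly when $PQ=\mathsf U$. It also gives \eqref{eq:Jbound}, since $D(PQ\|P'Q)\le\max_zD(PQ\|Q_z)$ by convexity. The last map is continuous because $J$ is continuous and bounded. It is superadditive because it is concave and positively homogeneous.
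\end{IEEEproof}

For two users, call $\gamma=(\gamma_0,\gamma_1,\gamma_2)$ \emph{feasible} if $\gamma_0\ge0$, $\gamma_i\ge R_i/C$ for $i=1,2$, and $\gamma_0+\gamma_1+\gamma_2=1$. With maxima over feasible $\gamma$, define
\begin{align}
F_D(R_1,R_2)&=\max_\gamma\Big\{D\gamma_0+\min_{i=1,2}\gamma_iJ(R_i/\gamma_i)\Big\},\label{eq:F}\\
\Fb(R_1,R_2)&=\max_\gamma\min\Big\{D_u\gamma_0+\min_{i=1,2}\gamma_iJ(R_i/\gamma_i),\ \ \frac{D_u(2+\gamma_0)}4-\frac{R_1+R_2}2\Big\}.\label{eq:Fbin}
\end{align}

\section{A Lower-Bound for Separate Stopping Times}\label{sec:lower}

Let $\ell=2$. Fix a feasible $\gamma$, a split $\gamma_0=c_1+c_2$ with $c_i\ge0$, and $z^*$ with $d(z^*)=D_u$. Time is divided into slots of $b$ channel uses, and the users take alternate \emph{turns}. A turn of user $i$ has $\gamma_iL$ data slots followed by $c_iL$ confirmation slots. Two consecutive turns take $n=Lb$ channel uses.

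\paragraph*{\textbf{Stage 1}}
The user on turn cuts its packet into $\gamma_iL$ pieces and sends one piece per slot, using a block code of rate $r_i=R_i/\gamma_i$. The receiver estimates each piece at the end of its slot, and the user learns the estimate through the feedback. A user \emph{objects} from the moment one of its pieces is estimated wrongly until that packet is decided or its estimates are discarded. Once the user on turn objects, it sends $0$ in the remaining data slots. The other user sends $z^*$ if it objects, and $0$ otherwise.

\paragraph*{\textbf{Stage 2}}
A user that does not object sends $0$. A user that objects sends prescribed symbols, constant in each slot. They are specified in the appendices.

\paragraph*{\textbf{Decoding}}
A data slot \emph{passes} if its output is typical for the estimated codeword. A confirmation slot passes if its output is typical for the zero word. A turn passes if all its slots do. In that case the estimate from the \emph{preceding} turn, if one is pending, becomes a decision. If a turn fails, all pending estimates are discarded and the procedure restarts from the oldest undecided packet. The last packet is followed by one extra turn, which carries a fixed dummy packet.

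Near capacity, adding $z^*$ to the data need not make a slot fail, since the output may be typical for another codeword. In that event, however, the user on turn sees a wrong estimate and falls silent. This exposes the constant input $z^*$ for the rest of the stage.

\begin{theorem}\label{thm:lower}
For a two-user additive MAC with noise of full support:
\begin{enumerate}
\item[(a)] $\Es\ge F_{D_l}$.
\item[(b)] If $\X=\ZZ_2$, then $\Es\ge\Fb$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendices \ref{app:a} and \ref{app:b}.
\end{IEEEproof}

\section{An Upper-Bound for Separate Stopping Times}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For a two-user additive MAC with noise of full support:
\begin{enumerate}
\item[(a)] $\Es\le F_{D_u}$.
\item[(b)] If $\X=\ZZ_2$, then $\Es\le\Fb$.
\end{enumerate}
\end{theorem}

\subsection{Proof of the General Upper-Bound}

The first two lemmas hold for any $\ell$. Fix a sequence of codes as in Definition \ref{def:rel}, and put $\delta=1/N<1/2$. For a fixed code, each process summed below has bounded increments and $\EE[T]<\infty$, so optional stopping applies.

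Following \cite{Berlin}, define
\[
\tau_{i,k}=\min\Big\{T_{i,k},\ \inf\{t\ge T_{i,k-1}:\max_wP(W_{i,k}=w|\F_t)\ge1-\delta\}\Big\}.
\]
User $i$ is \emph{settled} at channel use $t$ if $\tau_{i,k}<t\le T_{i,k}$ for some $k$, and \emph{active} otherwise.

At its release, a packet is uniform and independent of the other packets, given the outputs. A channel use multiplies a posterior probability by at least $\zeta$. Hence
\begin{equation}\label{eq:floor}
P(W_{i,k}\ne w|\F_t)\ge\zeta\delta\qquad\text{for all } w \text{ and } T_{i,k-1}\le t\le\tau_{i,k}.
\end{equation}
Let $\tilde W_{i,k}$ be the most probable value at time $\tau_{i,k}$. Its conditional error probability is at most $\delta$ if $\tau_{i,k}<T_{i,k}$, and at most that of $\hat W_{i,k}$ otherwise. Thus
\begin{equation}\label{eq:tent}
\frac1K\sum_kP(\tilde W_{i,k}\ne W_{i,k})\le\delta+\ell P_e .
\end{equation}
Let $I_t=I(P_{X_t|\F_{t-1}})$, a random variable in $[0,C]$. For a process $a_t$, write $\langle a_t\rangle=\frac1{KN}\EE\sum_{t=1}^Ta_t$. In particular $\langle1\rangle=1$.

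\begin{lem}\label{lem:info}
For every nonempty set $\mathcal S$ of users,
\[
\frac1N\sum_{i\in\mathcal S}\log M_i\le\big\langle I_t\one\{\text{some user in $\mathcal S$ is active}\}\big\rangle+o(1).
\]
In particular, $\log M_i=O(N)$.
\end{lem}

\begin{IEEEproof}
Keep a list of packets of the users in $\mathcal S$. At each time $t\ge0$, first add the packets released at $t$, and then remove those with $\tau_{i,k}=t$. The list is empty initially and after time $T$. Consider the entropy of its joint posterior law.

Adding $W_{i,k}$ raises this entropy by exactly $\log M_i$. Removing it lowers the entropy by at most the posterior entropy of $W_{i,k}$ at time $\tau_{i,k}$. Observing $Y_t$ lowers it by at most $I_t$ in conditional expectation, by data processing. If no user in $\mathcal S$ is active at $t$, the list is empty and the observation changes nothing. Summing, and bounding the removals by \eqref{eq:tent} and Fano's inequality, gives
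\[
(1-\delta-\ell P_e)\sum_{i\in\mathcal S}\log M_i\le N\big\langle I_t\one\{\text{some user in $\mathcal S$ is active}\}\big\rangle+\ell .
\]
The lemma follows since $I_t\le C$.
\end{IEEEproof}

The next lemma adapts the converse idea of \cite{NGZC}.

\begin{lem}\label{lem:exp}
For every user $i$,
\[
\frac{-\log P_e}N\le\big\langle J(I_t)\one\{\text{user $i$ is settled}\}\big\rangle+o(1).
\]
\end{lem}

\begin{IEEEproof}
Fix $k$ and drop the subscripts of $W,\tilde W,\hat W$ and $\tau$. For $t\ge\tau$ let $p_t=P(W\ne\tilde W|\F_t)$. For $t>\tau$, Bayes' rule and \eqref{eq:Jbound} give
\[
\EE\Big[\log\frac{p_{t-1}}{p_t}\Big|\F_{t-1}\Big]=D\big(P_{Y_t|\F_{t-1}}\,\big\|\,P_{Y_t|\F_{t-1},W\ne\tilde W}\big)\le J(I_t).
\]
Write $p=p_{T_{i,k}}$. By \eqref{eq:floor},
\[
\EE\log\frac1p\le\log\frac1{\zeta\delta}+\EE\sum_{\tau<t\le T_{i,k}}J(I_t).
\]
Now choose $k$ uniformly at random, and let $\mathcal A=\{\hat W=\tilde W\}$. Then $P(\mathcal A)\ge1-\delta-2\ell P_e$ by \eqref{eq:tent}, and $\EE[p\one_{\mathcal A}]\le\ell P_e$. Jensen's inequality on $\mathcal A$ gives
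\[
\EE\log\frac1p\ge P(\mathcal A)\log\frac{P(\mathcal A)}{\ell P_e}=(1-o(1))\log\frac1{P_e}.
\]
Combine the last two displays, divide by $N$, and use $J\le D_u$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}(a)]
Put a channel use in class $0$ if neither user is active, in class $i\in\{1,2\}$ if only user $i$ is active, and in class $3$ if both are. Pass to a subsequence along which
\[
\langle\one\{\text{class } j\}\rangle\to s_j,\qquad\langle I_t\one\{\text{class } j\}\rangle\to\rho_j .
\]
Then $\sum_js_j=1$ and $\rho_j\le Cs_j$. Lemma \ref{lem:exp} for user $3-i$, together with Jensen's inequality, gives
\[
E\le D_us_0+s_iJ(\rho_i/s_i),\qquad i=1,2.
\]
Lemma \ref{lem:info} gives $R_i\le\rho_i+\rho_3$ and $R_1+R_2\le\rho_1+\rho_2+\rho_3$. So the numbers $\rho_i'=(R_i-\rho_i)^+$ satisfy $\rho_1'+\rho_2'\le Cs_3$. Split $s_3=s_1'+s_2'$ with $\rho_i'\le Cs_i'$, and set
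\begin{equation}\label{eq:gamma}
\gamma_0=s_0,\qquad\gamma_i=s_i+s_i',\quad i=1,2.
\end{equation}
This $\gamma$ is feasible. By Lemma \ref{lem:J},
\[
s_iJ(\rho_i/s_i)\le s_iJ(\rho_i/s_i)+s_i'J(\rho_i'/s_i')\le\gamma_iJ\Big(\frac{\rho_i+\rho_i'}{\gamma_i}\Big)\le\gamma_iJ(R_i/\gamma_i).
\]
Hence $E\le D_u\gamma_0+\min_i\gamma_iJ(R_i/\gamma_i)$.
\end{IEEEproof}

\begin{remark}\label{rem:coop}
This proof uses only that $X_t$ is a function of the past outputs and the packets already released. So part (a) also holds for fully cooperating transmitters. For $\ell=1$, Lemmas \ref{lem:info} and \ref{lem:exp} give Burnashev's bound $D_u(1-R/C)$, so sending packets in succession gains nothing by itself.
\end{remark}

\subsection{Proof of the Upper-Bound for the Binary Channel}

In view of \eqref{eq:gamma}, it suffices to show that
\begin{equation}\label{eq:goal}
4E+2(R_1+R_2)\le D_u(2+s_0).
\end{equation}
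The only property of $\ZZ_2$ that we use is the Plotkin-type inequality
\begin{equation}\label{eq:plotkin}
d(z_1)+d(z_2)+d(z_1+z_2)\le2D_u,
\end{equation}
which holds because one of the three arguments is zero. We apply it between consecutive decisions, through a potential whose boundary terms cancel for every order of the decisions.

After $T_{i,K}$, let user $i$ hold an independent uniform dummy packet $W_{i,K+1}$, which its encoder ignores. Put $\tau_{i,K+1}=\infty$, so that \eqref{eq:floor} remains true. Order the $2K$ decisions by time, breaking ties lexicographically in $(i,k)$. Their times $S_1\le\dots\le S_{2K}=T$ are stopping times. Put $S_0=0$.

\emph{Epoch} $j$ consists of the channel uses $S_{j-1}<t\le S_j$, and may be empty. Let $V=(V_1,V_2)$ be the packets held after the first $j-1$ decisions. Their indices are $\F_{S_{j-1}}$-measurable. For $S_{j-1}\le t\le S_j$, let $\pi_t$ be the posterior law of $V$ given $\F_t$. Put $\omega_i(v)=1$ for $v\ne V_i$ and $\omega_i(V_i)=P_e$, and define
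\[
\Sigma_1=\sum_v\omega_1(v)\frac{\pi_t(v,V_2)}{\pi_t(V)},\quad
\Sigma_2=\sum_v\omega_2(v)\frac{\pi_t(V_1,v)}{\pi_t(V)},\quad
\Sigma_3=\sum_{v_1,v_2}\omega_1(v_1)\omega_2(v_2)\frac{\pi_t(v_1,v_2)}{\pi_t(V)}.
\]
Let $\Phi_j^-$ and $\Phi_j^+$ be the values of $\log(\Sigma_1\Sigma_2\Sigma_3)$ at $t=S_{j-1}$ and $t=S_j$.

One of the two packets is released at $S_{j-1}$, so $\pi_{S_{j-1}}$ is a product $\pi^1\otimes\pi^2$. At that time,
\begin{equation}\label{eq:start}
\Sigma_i=\frac{1-\pi^i(V_i)}{\pi^i(V_i)}+P_e\quad(i=1,2),\qquad\Sigma_3=\Sigma_1\Sigma_2 .
\end{equation}

\begin{lem}\label{lem:drift}
$\EE[\Phi_j^--\Phi_j^+]\le2D_u\,\EE[S_j-S_{j-1}]$.
\end{lem}

\begin{IEEEproof}
Given $V$ and $\F_{S_{j-1}}$, draw $V_1',V_2'$ with laws proportional to $\omega_1\pi^1$ and $\omega_2\pi^2$, independently of each other and of the later noise. Let $x_{i,t}(v_i)$ be the input that user $i$ would send if its packet were $v_i$, given the actual $Y^{t-1}$. Put
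\[
\lambda(v_1,v_2)=\sum_{S_{j-1}<t\le S_j}\log\frac{Q_{X_t}(Y_t)}{Q_{x_{1,t}(v_1)+x_{2,t}(v_2)}(Y_t)}.
\]
By Bayes' rule, the epoch multiplies $\Sigma_1,\Sigma_2,\Sigma_3$ by the averages over $V'$ of $2^{-\lambda(V_1',V_2)}$, $2^{-\lambda(V_1,V_2')}$ and $2^{-\lambda(V_1',V_2')}$, respectively. By Jensen's inequality,
\[
\EE[\Phi_j^--\Phi_j^+]\le\EE\big[\lambda(V_1',V_2)+\lambda(V_1,V_2')+\lambda(V_1',V_2')\big].
\]
Given $V$, $V'$ and $\F_{t-1}$, the contribution of use $t$ has mean $d(z_1)+d(z_2)+d(z_1+z_2)$, where $z_i=x_{i,t}(V_i')-x_{i,t}(V_i)$. Now apply \eqref{eq:plotkin}.
\end{IEEEproof}

The $j$th decision concerns one of the two packets, and we call the other the \emph{survivor}. Let $q_j$ be the posterior probability, at time $S_j$, of the survivor's true value. Put
\[
\Omega_j=\frac{1-q_j}{q_j}+P_e,\qquad\Lambda_j=\log\frac1{1-\pi_{S_j}(V)}.
\]

\begin{lem}\label{lem:end}
$\displaystyle\sum_{j=1}^{2K}\EE\big[\Phi_j^+-2\log\Omega_j-\Lambda_j\big]\le2K\log(27P_e^2)+6K\big(1+P_e\log(M_1M_2)\big).$
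\end{lem}

\begin{IEEEproof}
At time $S_j$, let $\alpha_j$ be the posterior mass of the false values of the decided packet. Let $\eta_j$ be the same mass conditioned on the survivor's true value. Then $\pi_{S_j}(V)=q_j(1-\eta_j)$. If the decided packet belongs to user 1, then
\[
\Sigma_1\le\frac{\eta_j+P_e}{1-\eta_j},\qquad\Sigma_2\le\frac{\Omega_j}{1-\eta_j},\qquad\Sigma_3\le\frac{\alpha_j+P_e}{q_j(1-\eta_j)}.
\]
Otherwise the first two bounds are exchanged. Moreover,
\[
1-\pi_{S_j}(V)=1-q_j+q_j\eta_j\le(1-q_j+q_jP_e)\Big(1+\frac{\eta_j}{P_e}\Big)=q_j\Omega_j\frac{\eta_j+P_e}{P_e}.
\]
Using this to bound $1/q_j$, we obtain
\begin{equation}\label{eq:end}
\Phi_j^+-2\log\Omega_j-\Lambda_j\le\log\frac{(\eta_j+P_e)^2(\alpha_j+P_e)}{P_e}+3\log\frac1{1-\eta_j}.
\end{equation}

Let $\mu$ be the posterior law of a packet $W$ given any $\sigma$-algebra that determines $\hat W$. The conditional mean of $1-\mu(W)$ is $1-\sum_w\mu(w)^2\le2(1-\mu(\hat W))$. Hence $\EE\alpha_j$ and $\EE\eta_j$, averaged over $j$, are at most $2P_e$. By Jensen's inequality, the first term on the right of \eqref{eq:end} has average at most $\log(27P_e^2)$. Finally, $\EE\log\frac1{1-\eta_j}$ is the entropy of the decided packet given $\F_{S_j}$ and the survivor. By Fano's inequality its average is at most $1+P_e\log(M_1M_2)$.
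\end{IEEEproof}

\begin{lem}\label{lem:Lambda}
$\displaystyle\sum_{j=1}^{2K}\EE\Lambda_j\le2K\log\frac1{\zeta\delta}+KND_u\langle\one\{\text{class } 0\}\rangle$.
\end{lem}

\begin{IEEEproof}
Let $\tau$ be the later of the times $\tau_{i,k}$ of the two packets in $V$, and let $\sigma=\min\{S_j,\tau\}$. One packet is released at $S_{j-1}$, so $\sigma\ge S_{j-1}$. Applying \eqref{eq:floor} to the packet that defines $\tau$ gives $1-\pi_\sigma(V)\ge\zeta\delta$. All uses $\sigma<t\le S_j$ are in class $0$. Given $\F_{t-1}$ and $V=v$, with resulting input $x$, such a use changes $-\log(1-\pi_t(v))$ on average by
\[
D\big(Q_x\|P_{Y_t|\F_{t-1},V\ne v}\big)-D\big(Q_x\|P_{Y_t|\F_{t-1}}\big)\le D_u .
\]
Sum over $t$ and $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}(b)]
In \eqref{eq:start}, a newly released packet of user $i$ has $\Sigma_i=m_i\triangleq M_i-1+P_e$, and the survivor of epoch $j-1$ has $\Sigma_i=\Omega_{j-1}$. The packets that enter the epochs are the $2K$ real packets and one dummy. That dummy is the last survivor, and its posterior is still uniform, so its contribution cancels against $\Omega_{2K}$. On every sample path, therefore,
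\[
\sum_{j=1}^{2K}\big(\Phi_j^--2\log\Omega_j\big)=2K\log(m_1m_2).
\]
Take expectations, apply Lemmas \ref{lem:drift}--\ref{lem:Lambda}, and divide by $KN$. Since $\log M_i=O(N)$,
\[
\frac{2\log(m_1m_2)}N\le2D_u+\frac{4\log P_e}N+D_u\langle\one\{\text{class } 0\}\rangle+o(1).
\]
As $m_i\ge M_i/2$, this yields \eqref{eq:goal}.
\end{IEEEproof}

\section{The Shape of the Reliability Function}\label{sec:shape}

The bounds in \eqref{eq:common} fall linearly to zero at sum capacity. With separate stopping times, the value there is as follows.

\begin{theorem}\label{thm:face}
For an $\ell$-user additive MAC with noise of full support, and rates with $\sum_iR_i=C$,
\[
\Es(R_1,\dots,R_\ell)=\Big(1-\frac{\max_iR_i}C\Big)D(\mathsf U\|Q_0).
\]
\end{theorem}

\begin{IEEEproof}
Achievability is proved in Appendix \ref{app:c}. For the converse, fix $i$. Along a subsequence, let $s$ and $\rho$ be the limits of $\langle\one\{i\text{ is settled}\}\rangle$ and $\langle I_t\one\{i\text{ is settled}\}\rangle$. Lemma \ref{lem:info} for the set of all users gives $C\le\rho+C(1-s)$, so $\rho=Cs$. The same lemma for $\{i\}$ gives $R_i\le C(1-s)$. Lemma \ref{lem:exp} and Jensen's inequality then give $E\le sJ(C)\le(1-R_i/C)J(C)$.
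\end{IEEEproof}

With equal rates the value is $(1-1/\ell)D(\mathsf U\|Q_0)$. It increases with the number of users, from zero toward the red-alert exponent.

\subsection{On the Tightness of the Two-User Bounds}

\begin{corollary}\label{cor:exact}
Consider a two-user additive MAC with noise of full support.
\begin{enumerate}
\item[(a)] If $D_l=D_u$, then at all rates
\[
\Es=F_{D_u}\ge\Ec+\frac{\min\{R_1,R_2\}}C\,D(\mathsf U\|Q_0).
\]
\item[(b)] If $\X=\ZZ_2$, then $\Es=\Fb$ at all rates.
\item[(c)] Every point with $R_1+R_2=C$ and $R_1,R_2>0$ has a neighborhood in the capacity region on which $\Es=F_{D_u}$, with the maximum attained at $\gamma_0=0$. In particular, $\Es(R,R)=\frac12J(2R)$ for $R\le C/2$ close to $C/2$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The equalities in (a) and (b) follow from Theorems \ref{thm:lower} and \ref{thm:upper}. For the inequality in (a), take $\gamma_i=R_i/C$ and use \eqref{eq:common}.

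For (c), mix $\mathsf U$ with a point mass of weight $\epsilon$ at $z-z^*$. The sum in \eqref{eq:J} rises by $\epsilon(D_u-\bar d)>0$, while $C-I(P)=D(PQ\|\mathsf U)=O(\epsilon^2)$. By concavity, the slope of $J$ therefore tends to $-\infty$ as $r\uparrow C$. Near the given point, every feasible $\gamma$ has $r_i=R_i/\gamma_i$ close to $C$. The slope of $\gamma_iJ(R_i/\gamma_i)$ in $\gamma_i$ is $J(r_i)-r_iJ'(r_i)$ almost everywhere, and so exceeds $2D_u$. Moving $\gamma_0/2$ into each of $\gamma_1,\gamma_2$ thus does not lower the objective of $F_{D_u}$. At $\gamma_0=0$ the objectives of $F_{D_u}$ and $F_{D_l}$ agree. For equal rates, monotonicity in $\gamma_i$ makes $\gamma_1=\gamma_2=\frac12$ optimal.
\end{IEEEproof}

In the neighborhoods of part (c), no time needs to be reserved for confirmation.

\begin{example}
Let $\X=\ZZ_m$ with $m\ge3$, and let $Q_0(y)=p$ for $y\ne0$, where $0<p<1/m$. The bounds \eqref{eq:common} are tight for these channels \cite{HAP18}, so Corollary \ref{cor:exact}(a) applies. For $m=3$ and $p=0.1$ we have $D_u=2.1$, $C\approx0.663$, and $\Es(C/2,C/2)\approx0.368$. To reach this exponent with a common stopping time, the users must give up about $17.5\%$ of the sum capacity.
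\end{example}

\begin{example}
Let $\X=\ZZ_2$. The second term in \eqref{eq:Fbin} is largest at $\gamma_i=R_i/C$, and it is the smaller term there when $R_1+R_2\le C/3$. At such rates,
\[
\Es(R_1,R_2)=\frac34D_u-\Big(\frac{D_u}{4C}+\frac12\Big)(R_1+R_2).
\]
In contrast, $\Ec\le\frac23D_u$. Indeed, when $K=1$ and $T_{1,1}=T_{2,1}$, the first epoch is the whole transmission and $\Phi_1^-\ge0$. At its end, each of the three sums is at most $(1-\pi_T(V)+P_e)/\pi_T(V)$. Jensen's and Fano's inequalities give $\EE\Phi_1^+\le3\log(5P_e)+o(N)$, as in Lemma \ref{lem:end}, and Lemma \ref{lem:drift} gives the claim. On the binary channel, separate stopping therefore helps even at zero rate.
\end{example}

\section{Conclusion}\label{sec:concl}

On additive MACs with noise of full support, the users can confirm during one another's data once they are allowed to stop separately. We determined the resulting reliability at sum capacity for any number of users. For two users we determined it at all rates when $D_l=D_u$ and when the alphabet is binary. Our bounds leave a gap at lower rates for nonbinary channels with $D_l<D_u$. We have not treated non-additive MACs, nor determined the binary reliability function under a common stopping time.

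\appendices

\section{Proof of Theorem \ref{thm:lower}(a)}\label{app:a}

Call $y^b$ \emph{typical} for $x^b$ if, for all $x,y\in\X$,
\[
\big|\#\{s:x_s=x,\ y_s=y\}-Q_x(y)\,\#\{s:x_s=x\}\big|\le b^{2/3}.
\]
We use the constant-composition coding theorem \cite{CK}: if $0<r<I(P)$, there are codes of length $b$ with $\lceil2^{br}\rceil$ codewords of a common type tending to $P$, whose maximal error probability tends to zero. The data slots use such codes.

\begin{lem}\label{lem:slot}
The following hold uniformly in the codeword as $b\to\infty$. The input means the sum of the users' inputs.
\begin{enumerate}
\item[(i)] If no user objects, a slot passes, and its piece (if any) is estimated correctly, with probability $1-o(1)$.
\item[(ii)] A confirmation slot with constant input $z$ passes with probability at most $2^{-bd(z)+o(b)}$.
\item[(iii)] If the input of a data slot is a codeword shifted by $z$, the slot passes with a correct estimate with probability at most $2^{-bd(z)+o(b)}$.
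\item[(iv)] A data slot with constant input $z$ passes with probability at most $2^{-b(\sum_xP(x)d(z-x)-r)+o(b)}$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Part (i) follows from Chebyshev's inequality and the choice of code. Let $\phi:\X\to\X$ be any map. On outputs typical for $x^b$, the log-likelihood ratio of $x^b$ against $(\phi(x_s))_s$ is $\sum_sd(\phi(x_s)-x_s)+O(b^{2/3})$. Under the latter input, these outputs thus have total probability at most $2^{-\sum_sd(\phi(x_s)-x_s)+o(b)}$. Taking $\phi(x)=x+z$ gives (ii) and (iii). Taking $\phi\equiv z$ and summing over the codewords gives (iv).
\end{IEEEproof}

The exponents obtained below are continuous in $(\gamma_i,c_i,R_i)$, and the achievable set is closed. So we may assume that $0<R_i<C\gamma_i$ and that $\gamma_i,c_i$ are rational. Fix $\epsilon>0$. By continuity of $J$, choose the type $P_i$ of user $i$ so that
\begin{equation}\label{eq:type}
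I(P_i)>r_i,\qquad\sum_xP_i(x)d(z^*-x)-r_i\ge J(r_i)-\epsilon .
\end{equation}
Choose $L\ge1/\epsilon$ so that all slot counts are integers.

An event in a turn \emph{has exponent} $A$ if, for large $b$, its probability given the packets and the past is at most $2^{-n(A-O(\epsilon))}$. The implied constant depends only on the channel. To compute exponents, we split according to the first wrongly estimated piece of the turn, if there is one. There are at most $L+1$ cases. In each case the inputs of all slots are determined, so the bounds of Lemma \ref{lem:slot} multiply. Ignoring a bounded number of slots, such as the slot of the first error, costs $O(\epsilon)$.

\begin{lem}\label{lem:turn}
Suppose that the following hold for every $\epsilon$ in each turn of user $i$, for $i=1,2$.
\begin{itemize}
\item If the other user does not object, the event that the turn passes with a wrong estimate has exponent $A_i$.
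\item If the other user objects, the event that the turn passes has exponent $B_i$.
\end{itemize}
If $E_0=\min\{A_1+B_2,A_2+B_1\}>0$, then $\Es(R_1,R_2)\ge E_0$.
\end{lem}

\begin{IEEEproof}
Fix $K$. A \emph{run} lasts from a start or restart until the next failed turn or the end of transmission, and so takes at most $(K+1)n$ channel uses. By Lemma \ref{lem:slot}(i), each run completes the transmission with probability $1-o(1)$, whatever the packets and the past. The expected number of runs is thus $1+o(1)$, and $n\le N\le(1+1/K+o(1))n$. Also $\log M_i\ge nR_i$.

Suppose a run produces a wrong decision, and consider its first wrongly estimated packet. That packet's turn passed while the other user did not object. The next turn passed while the packet's owner objected. A union bound over packets and runs gives
\[
P_e\le(1+o(1))\,2K\,2^{-n(E_0-O(\epsilon))}.
\]
Let $b\to\infty$, and then $K\to\infty$ and $\epsilon\to0$.
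\end{IEEEproof}

In each turn, label the confirmation slots with pairs $(z_1,z_2)$ whose frequencies follow, up to rounding, a law that attains $D_l$. An objecting user $i$ sends $z_i$. By Lemma \ref{lem:slot}(ii), Stage 2 of a turn of user $i$ contributes at least $c_iD_l$ whenever someone objects. So we may take $A_i=c_iD_l$.

Now suppose that the other user objects. Each data slot before the first error contributes $D_u\ge J(r_i)$ per channel use, by (iii). After the first error the input is the constant $z^*$, and each data slot contributes at least $J(r_i)-\epsilon$ per use, by (iv) and \eqref{eq:type}. So we may take $B_i=\gamma_iJ(r_i)+c_iD_l$. Then $A_{3-i}+B_i=D_l\gamma_0+\gamma_iJ(r_i)$, and Lemma \ref{lem:turn} completes the proof.

\section{Proof of Theorem \ref{thm:lower}(b)}\label{app:b}

Only Stage 2 changes. Here $z^*=1$ and $d(1)=D_u$. For a maximizer $P$ in \eqref{eq:J} with $z=1$, identity \eqref{eq:identity} gives
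\[
D_u-J(r)-2r=D_uP(1)-r\ge D(PQ\|Q_0)\ge0 .
\]
Since $I(P_i)>r_i$, we also have $D_uP_i(0)-r_i\le J(r_i)$. By Lemma \ref{lem:slot}(iv), a data slot with constant input $0$ therefore contributes $D_uP_i(1)-r_i\ge D_u-J(r_i)-2r_i$ per channel use. Put
\[
a_i=\gamma_iJ(r_i),\qquad a_i'=D_u\gamma_i-a_i-2R_i\ge0,\qquad g_i=\Big(\frac{c_i}2-\frac{R_i}{D_u}\Big)^+ .
\]

Consider a turn of user $i$, and measure time in units of $n$, so that Stage 2 is the interval $[0,c_i]$. If the other user objects, it sends $1$ on $[0,g_i]$ and $0$ afterwards. If user $i$ objects, let $\theta$ be the fraction of its data slots that follow its first error. It sends $0$ on $[0,w]$ and $1$ afterwards, where
\[
w=\min\{g_i,\ \theta a_i'/D_u\}.
\]
An early error has already been partly signaled by silence, so user $i$ can leave more of Stage 2 to the other user. Rounding $g_i$ and $w$ to whole slots costs $O(\epsilon)$. There are three cases.
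\begin{enumerate}
\item Only user $i$ objects. The exponent is $\theta a_i'+D_u(c_i-w)\ge D_uc_i$.
\item Only the other user objects. The exponent is $D_u(\gamma_i+g_i)\ge D_u(\gamma_i+c_i/2)-R_i$.
\item Both object. Their signals cancel on $[w,g_i]$, and the exponent is
\[
(1-\theta)D_u\gamma_i+\theta a_i+D_u(c_i-g_i+w).
\]
If $w=g_i$, this is at least $a_i+D_uc_i$. If $w<g_i$, then $D_uw=\theta a_i'$ and $D_ug_i=D_uc_i/2-R_i$. The exponent then equals $D_u(\gamma_i+c_i/2)+(1-2\theta)R_i$, which is at least $D_u(\gamma_i+c_i/2)-R_i$.
\end{enumerate}
So Lemma \ref{lem:turn} applies with $A_i=D_uc_i$ and $B_i=\min\{a_i+D_uc_i,\ D_u(\gamma_i+c_i/2)-R_i\}$. By continuity, for every feasible $\gamma$ and every split of $\gamma_0$,
\begin{equation}\label{eq:split}
\Es\ge\min_{i=1,2}\min\Big\{D_u\gamma_0+a_i,\ \ D_u(\gamma_0+\gamma_i)-R_i-\frac{D_uc_i}2\Big\}.
\end{equation}

Let $\gamma$ attain $\Fb$, and put $h_i=D_u(\gamma_0+\gamma_i)-R_i-\Fb$. The first term in \eqref{eq:Fbin} gives $h_i\ge a_i'+R_i\ge0$. The second gives
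\[
h_1+h_2=D_u(1+\gamma_0)-R_1-R_2-2\Fb\ge D_u\gamma_0/2 .
\]
Hence $\gamma_0=c_1+c_2$ can be split with $D_uc_i/2\le h_i$ for both $i$. For this split, \eqref{eq:split} gives $\Es\ge\Fb$.

\section{Achievability in Theorem \ref{thm:face}}\label{app:c}

For $\ell=1$ the claim is the channel coding theorem, so let $\ell\ge2$. Choose rational $\gamma_i>0$ close to $R_i/C$ with sum $1$, and $r<C$ close to $C$. The users take turns cyclically. A turn of user $i$ has $\gamma_iL$ data slots, with a code of rate $r$ and limiting type $\mathsf U$. There are no confirmation slots. A packet is decided once its own turn and the next $\ell-1$ turns have passed. A failed turn causes a restart as before, and the transmission ends with $\ell-1$ dummy turns.

Label successive slots with vectors $(z_1,\dots,z_\ell)$ that run periodically through $\X^\ell$. An objecting user $i$ sends $z_i$, whether or not it is on turn. A user that is off turn and does not object sends $0$.

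Consider the first wrongly estimated packet of a run, and let $i$ be its owner. During the next $\ell-1$ turns the set $\mathcal S$ of objecting users contains $i$. It can only grow, since all earlier packets of the run were estimated correctly. It grows at most once per turn, when the user on turn has its first error. Fix the slots in which this happens. The number of possibilities does not depend on $b$.

While the user on turn objects, the input is constant in each slot. Lemma \ref{lem:slot}(iv) then gives $\bar d-r\ge J(C)$ per channel use. Before its first error, Lemma \ref{lem:slot}(iii) gives $d(\sum_{k\in\mathcal S}z_k)$ per use. Since $\mathcal S$ is nonempty, this averages to $\bar d\ge J(C)$ over each full period of the labels. Incomplete periods and first errors account for at most $\ell(|\X|^\ell+1)$ slots.

Thus the event that all $\ell-1$ turns pass has exponent $(1-\gamma_i)J(C)$. The count of runs and the union bound in Lemma \ref{lem:turn} apply with $\ell K$ in place of $2K$. They show that the rates $\gamma_ir$ are achievable with exponent $(1-\max_i\gamma_i)J(C)$. Let $r\to C$ and $\gamma_i\to R_i/C$.

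\end{document}
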